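\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ds}{\Delta^{\star}}
\newcommand{\xs}{x^{\star}}

\begin{document}
\title{The Polynomial-Time Limit of Fair Set Selection\\ with Noisy Protected Attributes under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When protected attributes are known only through probabilities, a selection of $n$ items meets lower and upper group quotas only with some probability. The algorithm of Mehrotra and Celis guarantees the quotas up to an additive violation of order at least $\sqrt n$. Such a violation is unavoidable on some instances, because they have no reliably fair selection. We ask what an efficient algorithm can achieve when some selection does meet all quotas with probability $1-\eta$.

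We determine the answer up to constant factors, assuming the randomized Exponential Time Hypothesis (ETH) and allowing the output to fail with probability $2\eta$. For one attribute with arbitrarily many values and constant $\eta\le 1/4$, the best violation achievable in polynomial time has order $\sqrt{n\log\log n/\log n}$. For $s\le n^{0.01}$ independent attributes, it has order $\sqrt{n\min\{1,s/\log n\}\log(s\log n)}$. The lower bound does not involve utilities. The matching algorithm selects exactly $n$ items and loses no utility against the best reliably fair selection. We also show that the stronger utility guarantee stated by Mehrotra and Celis, against an optimum that knows the true attributes, cannot be achieved by any algorithm.
\end{abstract}

\section{Introduction}
Shortlisting candidates and filling a page of search results both require choosing $n$ out of $m$ items. A common safeguard against bias is to bound, from below and above, the number of items chosen from each protected group. Often, however, group membership is inferred from names or images, and only its probabilities are available.

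Mehrotra and Celis~\cite{MC} address this by imposing the bounds on expected counts and rounding a linear program. For $s$ attributes with at most $p$ values each, and failure probability $\eta$, their bound on the additive violation is
\begin{equation}\label{eq:MC}
O\Big(ps+\sqrt{n\ln(ps/\eta)}\Big).
\end{equation}

At first sight, the square root needs no explanation. If every attribute is a fair coin, then the counts of every selection fluctuate by about $\sqrt n$. But in this example nobody could have done better. In other instances, some selection leaves just enough room in each group to absorb the fluctuations, and exhaustive search finds it and has no violation at all with probability $1-\eta$. The only remaining obstacle is computation.

\begin{quote}\itshape
If some selection satisfies the fairness constraints with high probability, how small a violation can an efficient algorithm guarantee?
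\end{quote}

\subsection{Our contributions}
Let $s\le n^{0.01}$ and $\exp(-n^{0.01})\le\eta\le1/4$, let the number of groups be part of the input, and allow the output to fail with probability $2\eta$. Under randomized ETH, we show that the answer has order
\begin{equation}\label{eq:star}
\Ds:=\sqrt{\,n\cdot\min\Big\{1,\frac{s}{\ln n}\Big\}\cdot\ln\frac{s\ln n}{\eta}\,}.
\end{equation}
Our main result is that violation $\eps\Ds$ requires a running time with exponent $\Omega(1/\eps^2)$, even if all utilities are equal (Theorem~\ref{thm:lower}). We match it with an algorithm that achieves $O(\Ds)$ in polynomial time. For $s\le\ln n$, the algorithm achieves $\eps\Ds$ with exponent $O(1/\eps^2)$, so the exponent is tight too (Theorem~\ref{thm:upper} and Corollary~\ref{cor}).

In this setting, these results say how far \eqref{eq:MC} can be improved. The dependence on $p$ can be removed. With one attribute and constant $\eta$, a further factor of order $\sqrt{\ln n/\ln\ln n}$ can be saved, and no more. With at least $\ln n$ attributes, the order $\sqrt{n\ln(s/\eta)}$ is optimal.

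We measure utility against the best selection that is fair with probability $1-\eta$. Theorem 3.1 of~\cite{MC} states a guarantee against the optimum for the true attributes. Proposition~\ref{prop:target} shows that this part of their theorem is incorrect and that no other algorithm attains it.

\subsection{Related work}
\paragraph{Fairness with noisy attributes.}
The hardness results in \cite[Theorem 3.5]{MC} concern expected counts. They rule out constant additive violation when there are polynomially many attributes. Mehrotra and Vishnoi~\cite{MV} study ranking with noisy attributes, and our benchmark is the set version of theirs. They observe that the probabilistic constraint is nonconvex and prove that the exact problem is NP-hard. They also give a square-root lower bound on the violation, using instances in which no ranking does better. That bound does not apply when a reliably fair solution exists.

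\paragraph{Chance constraints and discrepancy.}
De~\cite{De} gives an approximation scheme for one knapsack constraint with Bernoulli sizes that relaxes only the failure probability. Li and Deshpande~\cite{LD} treat a constant number of constraints. Guessing moments and rounding a linear program is used by Daskalakis, De, Kamath and Tzamos~\cite{DDKT}, who also exploit the Laplacian structure of the covariance of group counts. Their covers in total variation necessarily have size $n^{\Omega(p)}$, whereas our running time is polynomial in $p$. Without noise, Charikar, Newman and Nikolov~\cite{CNN} prove $\Omega(\sqrt n)$ hardness for discrepancy using order $n$ overlapping sets. Our lower bound holds already for disjoint groups, where the noiseless problem is easy.

\paragraph{Techniques in the literature.}
Our rounding is the Beck--Fiala argument~\cite{BF}. Lemma~\ref{lem:compare} adapts the smooth-maximum interpolation of Chatterjee~\cite{Ch} and of Chernozhukov, Chetverikov and Kato~\cite{CCK}; see also~\cite{GZ}. Error-correcting codes are a standard way to create gaps in reductions; see, e.g.,~\cite{KL}.

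\section{Model}
We write $[n]=\{1,\dots,n\}$. All inputs are rational, and $|I|$ denotes the bit length of the input. Subtracting a scalar from a vector means subtracting it from every coordinate.

\subsection{Selection problem and noise model}
We use the model of~\cite{MC}. Item $i\in[m]$ has utility $w_i\ge0$. A \emph{selection} is a vector $x\in\{0,1\}^m$ with $\sum_ix_i=n$. There are $s$ protected attributes, and a \emph{group} $g$ is an attribute together with one of its values. Let $Z_{ig}$ indicate that item $i$ is in group $g$. The probabilities $q_{ig}=\E Z_{ig}$ are given. Each attribute of each item takes exactly one value, independently across items and attributes.

Group $g$ has bounds $0\le L_g\le U_g$ on its count $N_g(x)=\sum_ix_iZ_{ig}$. So each group has two \emph{constraints} $j$. The excess $Y_j(x)$ is $N_g(x)-U_g$ for the upper constraint and $L_g-N_g(x)$ for the lower one. Let $V(x)=\max_jY_j(x)$.

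\begin{definition}[\bf Fair selection]
A selection $x$ is \emph{$(\Delta,\eta)$-fair} if $\Pr[V(x)>\Delta]\le\eta$. An instance is \emph{$\eta$-feasible} if it has a $(0,\eta)$-fair selection. The largest utility $w^\top x$ of such a selection is $\OPT_\eta$.
\end{definition}

Throughout, $0<\eta\le1/4$.

\subsection{Target problem}
The target program of~\cite{MC} maximizes utility subject to $V(x)\le0$ after $Z$ is revealed. Their Theorem 3.1 states that, for $s=1$, its value can be matched with violation at most $p+2\delta n$, with probability at least $1-4pe^{-\delta^2n/3}$. The proof applies a concentration bound for a fixed vector to the optimal solution of the target program, which depends on $Z$. The following example contradicts the statement for $\delta=0.1$ and large $n$.

\begin{proposition}\label{prop:target}
For even $n$, there is an instance with $s=1$, $p=2$ and $m=3n$ whose target program is always feasible and for which the following holds. Any subset chosen independently of $Z$, with probability $1-o(1)$, either has less utility than the target optimum or has violation at least $n/4-2n^{0.6}$.
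\end{proposition}
\begin{proof}
Take $n$ items with each of $q_{i1}=0,\frac12,1$. Set $w_i=q_{i1}$, and let all bounds equal $n/2$. By Hoeffding's inequality, with probability $1-o(1)$ at least $n/2-n^{0.6}$ of the uncertain items are in group 2. Then the target optimum is at least $3n/4-n^{0.6}$. Every fixed subset $x$ has $\E N_1(x)=w^\top x$, so $N_1(x)\ge w^\top x-n^{0.6}$ with probability $1-o(1)$. If $x$ matches the target optimum, then $N_1(x)\ge3n/4-2n^{0.6}$.
\end{proof}

We therefore compare utilities with $\OPT_\eta$.

\subsection{Denoised problem}
For $x\in[0,1]^m$, define the linear functions
\[
\mu_g(x)=\sum_ix_iq_{ig},\qquad K_{gh}(x)=\sum_ix_i\Cov(Z_{ig},Z_{ih}),\qquad v_g(x)=K_{gg}(x).
\]
For $g\ne h$ we have $K_{gh}\le0$, and $\sum_{h\ne g}|K_{gh}|=v_g\le\mu_g$. Let $e_j(x)$ be $\mu_g(x)-U_g$ for an upper constraint and $L_g-\mu_g(x)$ for a lower one. The relaxed denoised program of~\cite{MC}, with $\delta=1/n$, maximizes $w^\top x$ over
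\[
\mathcal P=\Big\{x\in[0,1]^m:\ \sum_ix_i=n,\ \ e_j(x)\le1\text{ for all }j\Big\}.
\]
Every $(0,\eta)$-fair selection lies in $\mathcal P$, by Fact~\ref{fact}(a) below. In particular, for $\delta\ge1/n$, rounding up an optimal solution as in~\cite{MC} does attain $\OPT_\eta$.

\section{Theoretical results}
Call a pair of functions $s=s(n)$ and $\eta=\eta(n)$ \emph{admissible} if they are computable in time polynomial in $n$ and, for large $n$, satisfy $1\le s\le n^{0.01}$ and $\exp(-n^{0.01})\le\eta\le1/4$. We use ETH through the following consequence~\cite{IPZ}: for some $c_0>0$, 3-coloring on $\nu$ vertices cannot be decided in time $O(2^{c_0\nu})$. Our reductions are deterministic, so under randomized ETH the first part below also applies to randomized algorithms.

\begin{theorem}[\bf Lower bound]\label{thm:lower}
The following hold even if all utilities are equal and each attribute takes at most $n^{0.1}$ values.
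\begin{enumerate}
\item Assume ETH and fix admissible $s,\eta$. There is $c_1>0$ such that, for every sufficiently small constant $\eps>0$, no algorithm running in time $O(|I|^{c_1/\eps^2})$ finds an $(\eps\Ds,2\eta)$-fair selection in every $\eta$-feasible instance with large $n$.
\item For $s=1$ and rational constants $\eta\in(0,1/4]$ and $\kappa>0$, it is NP-hard to find an $(n^{1/2-\kappa},2\eta)$-fair selection in an $\eta$-feasible instance.
\end{enumerate}
For constant $\eta$, both parts remain true with $2\eta$ replaced by any constant less than $1$.
\end{theorem}

\begin{theorem}[\bf A matching algorithm]\label{thm:upper}
Let $k\ge1$ be an integer, let $\gamma\in(0,1/20]$, and let $\Lambda=\lceil\ln(ks/(\gamma\eta))\rceil$. Suppose that $n\ge10^6(k+s)^3\Lambda$. Algorithm 1 runs in time $2^{O(k)}\operatorname{poly}(|I|,1/\gamma)$. On an $\eta$-feasible instance, with probability at least $1-2^{-n}$ over its own coins, it returns a selection that
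\begin{enumerate}
\item has utility at least $\OPT_\eta$, and
\item is $(\Delta,(1+20\gamma)\eta)$-fair for $\Delta=O\big(\sqrt{n\min\{1,s/k\}\,\Lambda\ln(1/\gamma)}\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix admissible $s,\eta$. On $\eta$-feasible instances with large $n$, a randomized algorithm can find a selection of utility at least $\OPT_\eta$ that is
\begin{enumerate}
\item $(O(\Ds),2\eta)$-fair, in polynomial time;
\item $(\eps\Ds,2\eta)$-fair, in time $n^{O(1/\eps^2)}\operatorname{poly}(|I|)$, if $s\le\ln n$ and $\eps\in(0,1)$ is constant;
\item $(O(\Ds\sqrt{\ln\ln n}),\eta)$-fair, in polynomial time.
\end{enumerate}
\end{corollary}

The algorithm uses the parameters
\[
\Delta_0=\Big\lceil\sqrt{n\Lambda\min\{1,s/k\}}\Big\rceil,\qquad M=\Delta_0^2/\Lambda,\qquad\theta=\Lambda/\Delta_0,\qquad A=\ln(1/\gamma),
\]
and an integer $D\in[\sqrt A\,\Delta_0,\,2\sqrt A\,\Delta_0]$. A \emph{signature} for a set $T$ of groups consists of integers $a_g\ge0$ for $g\in T$, $b_{gh}\ge0$ for distinct $g,h\in T$, and $c_j\ge-1$ for the constraints $j$ of groups in $T$, such that
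\[
\sum_g a_g\le k,\qquad\sum_{g\neq h} b_{gh}\le k/\Lambda,\qquad\sum_j(c_j+1)\le4k.
\]
A vector $x$ \emph{fits} the signature if, for all these indices,
\[
a_g\le v_g(x)/M\le a_g+1,\qquad b_{gh}\le-K_{gh}(x)/\Delta_0^2\le b_{gh}+1,\qquad e_j(x)\le-c_j\Delta_0 .
\]

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1}
\begin{enumerate}
\item Find $x^0$ maximizing $w^\top x$ over $\mathcal P$. Set $T=\{g:\mu_g(x^0)>M\}$.
\item For each signature for $T$ that some point of $\mathcal P$ fits:
\begin{enumerate}
\item Find such a point $x^1$ of maximum utility.
\item Round $(1-\theta)x^1+\theta x^0$ to a selection $x$ using Lemma~\ref{lem:round}.
\item Estimate $\Pr[V(x)>17D]$ within a factor $1\pm\gamma$. Keep $x$ if the estimate is at most $(1+\gamma)(1+13\gamma)\eta$.
\end{enumerate}
\item Return a kept selection of maximum utility.
\end{enumerate}
\end{minipage}}\end{center}

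\subsection{Proof overview}
\paragraph{Lower bound.}
A count with standard deviation $\sigma$ needs a margin of about $c\sigma$ from its bound, where $c$ depends on the permitted failure probability. We build a gadget with two states, whose variances are $\sigma_0^2\neq\sigma_1^2$ and whose margins are $c\sigma_0$ and $c\sigma_1$. A mixture of the states has too small a margin, because
\[
(1-z)\sigma_0+z\sigma_1<\sqrt{(1-z)\sigma_0^2+z\sigma_1^2}\qquad\text{for }0<z<1 .
\]
Thus, noise forces a binary choice. One attribute has room for $k$ such choices with about $n/k$ items each, and $k\gg\log n$ choices encode problems that take superpolynomial time under ETH.

A selection could cheat by spending its entire failure probability on a few mixed gadgets. We prevent this with an error-correcting code, which forces a cheating selection to mix many gadgets. This lets us take $c\approx\sqrt{2\ln(k/\eta)}$ and accounts for the factor $\sqrt{\log\log n}$.

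\paragraph{Algorithm.}
We would like to guess the moments of the large groups of an optimal selection, but we cannot afford to guess which groups these are. We use the large groups of $x^0$ instead. Mixing in a small multiple of $x^0$ creates enough margin in all other groups.

To have only $2^{O(k)}$ signatures, we must also guess covariances $\Lambda$ times more coarsely than variances. This suffices for the following reason. If the tail of a count falls steeply, then a small shift almost eliminates its failures, and its correlations do not matter. If the tail is flat, then we can smooth its constraint at a coarse scale, and coarse covariances are enough.

\section{Proofs}
Besides the inequalities of Hoeffding, Bernstein and Efron--Stein, we use the following known results.

\begin{fact}\label{fact}
Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2$.
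\begin{enumerate}
\item[(a)] $\Pr[X\ge\lfloor\mu\rfloor]\ge1/2$ and $\Pr[X\le\lceil\mu\rceil]\ge1/2$ \cite{JS}.
\item[(b)] The probability mass function of $X$ is log-concave, by Newton's inequalities. Hence so are $t\mapsto\Pr[X\ge t]$ and $t\mapsto\Pr[X\le t]$ on the integers.
\item[(c)] For each $\xi>0$ there are $t_0,t_1>0$ such that, if $t_0\le t\le t_1\sigma$, then both $\Pr[X>\mu+t\sigma]$ and $\Pr[X<\mu-t\sigma]$ are at least $e^{-(1+\xi)t^2/2}$ (Kolmogorov; see \cite[Theorem 5.2.2]{St}).
\item[(d)] The counts $N_g(x)$ of a selection are negatively associated~\cite{JP}. So, if $J$ contains only upper constraints or only lower constraints, then for every $\Delta$,
\[
\Pr[Y_j(x)\le\Delta\text{ for all }j\in J]\le\exp\Big(-\sum_{j\in J}\Pr[Y_j(x)>\Delta]\Big).
\]
\end{enumerate}
\end{fact}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $G$ be a graph whose vertices are split into classes $W_1,\dots,W_B$ of size $Q\ge2$, with edges only between different classes. A \emph{transversal} consists of one vertex from each class. Fix $\xi=10^{-6}$.

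\begin{lemma}[\bf Reduction]\label{lem:red}
Let $r,s,H$ be positive integers, and put $n=2BrH$, $d=rs$ and $\Delta=\xi\sqrt{H\ln(d/\eta)}$. Suppose that $n$ exceeds an absolute constant and that
\[
\max\{B,Q,d,\ln(1/\eta)\}\le n^{0.01},\qquad d\ge\max\{\ln n,(200B)^{1/\xi}\}.
\]
In time polynomial in $n$ and the bit length of $\eta$, one can construct an instance with selection size $n$, equal utilities, and $s$ attributes with at most $n^{0.1}$ values each, such that:
\begin{enumerate}
\item If $G$ has an independent transversal, then the instance is $\eta$-feasible.
\item From any selection with $\Pr[V(x)\le\Delta]>\exp(-\eta d^\xi/48)$, one can compute an independent transversal in polynomial time.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:red}}
All $o(1)$ terms tend to zero with $n$, uniformly in the other parameters. Note that $H\ge n^{0.98}/2$.

\paragraph{Code.}
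Let $d_0=\lceil8\ln Q\rceil\le d$. A Hamming ball of radius $d_0/4$ contains at most a fraction $e^{-d_0/8}\le1/Q$ of $\{0,1\}^{d_0}$. So a greedy search finds $Q$ words at pairwise distance at least $d_0/4$, in time polynomial in $Q$. Repeat each word $\lfloor d/d_0\rfloor$ times and pad it with zeros. This gives each vertex $u$ a word $C(u)\in\{0,1\}^{[r]\times[s]}$, such that distinct vertices of a class have words at distance at least $d/8$.

\paragraph{Items.}
A \emph{slot} of class $b$ is a triple $\omega=(b,\ell,h)$ with $\ell\in[r]$ and $h\in\{1,2\}$. For each such slot and each $u\in W_b$, create $H$ identical items of \emph{type} $(\omega,u)$. Bounds not specified below are $0$ and $n$. In each attribute, unassigned probability goes to one additional value.

\paragraph{Gadgets.}
Define $\alpha_{h,a}$, for $h\in\{1,2\}$ and a bit $a$, by
\[
\alpha_{1,0}=\alpha_{2,0}=\tfrac18,\qquad\alpha_{1,1}=\tfrac14,\qquad\alpha_{2,1}=0.
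\]
Then $\sum_h\alpha_{h,a}=1/4$ for both bits, and $\sigma_a^2:=H\sum_h\alpha_{h,a}(1-\alpha_{h,a})=H(7-a)/32$. Put $c=(1+\xi)\sqrt{2\ln(d/\eta)}$. Choose integers $\tau_a\in[c\sigma_a,c\sigma_a+2]$, and let $\lambda_a=4\tau_a/H=o(1)$.

For each $(b,\ell,t)\in[B]\times[r]\times[s]$, attribute $t$ has two values that form a \emph{gadget}. The first has upper bound $H/4$, and the second has lower bound $H/4$. An item of type $((b,\ell,h),u)$ takes these values with probabilities
\[
\alpha_{h,a}(1-\lambda_a)\quad\text{and}\quad\alpha_{h,a}(1+\lambda_a),\qquad\text{where }a=C(u)_{\ell t}.
\]
No other item takes them.

\paragraph{Links.}
Form the following list of sets of types.
\begin{enumerate}
\item[(i)] For each class $b$, slots $\omega,\omega'$ of that class (possibly equal) and $u\in W_b$, the set
\[\{(\omega,u)\}\cup\{(\omega',u'):u'\in W_b\setminus\{u\}\}.\]
\item[(ii)] For each edge $uu'$ with $u\in W_b$ and $u'\in W_{b'}$, the set $\{((b,1,1),u),\,((b',1,1),u')\}$.
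\end{enumerate}
The list has $R\le4Br^2Q+B^2Q^2\le5n^{0.04}$ entries. For each entry $S$, attribute 1 has a \emph{link} value with upper bound $H/(2R)+n^{0.6}$. Items with type in $S$ take this value with probability $1/(2R)$, and other items never do.

In any attribute, an item puts probability at most $1/2$ on gadgets and at most $1/2$ on links, so the instance is valid. Each attribute has at most $2Br+R+1\le n^{0.1}$ values.

\paragraph{Completeness.}
Let $u_1,\dots,u_B$ be an independent transversal. In each slot $\omega$ of class $b$, select the $H$ items of type $(\omega,u_b)$. This selects $n$ items.

Each listed set contains the types of at most $H$ selected items. By Hoeffding's inequality, some link bound fails with probability at most $R\exp(-2n^{0.2})\le\eta/2$.

In a gadget with bit $a$, the two counts have means $H/4-\tau_a$ and $H/4+\tau_a$, and variances $(1+o(1))\sigma_a^2$. Since $\tau_a=o(\sigma_a^2)$, Bernstein's inequality shows that each of the two bounds fails with probability at most $\exp(-(1-o(1))c^2/2)\le(\eta/d)^{1+\xi}$. There are $2Bd$ such bounds, and $2Bd(\eta/d)^{1+\xi}\le\eta/2$. Hence the selection is $(0,\eta)$-fair.

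\paragraph{Soundness.}
Let $x$ satisfy $\Pr[V(x)\le\Delta]>\exp(-\eta d^\xi/48)$, and suppose it contains $Hy(\omega,u)$ items of type $(\omega,u)$.

\emph{Step 1: the slots of a class agree.} Put $\zeta=6Rn^{0.6}/H=O(n^{-0.34})$. Suppose the sum of $y$ over a listed set exceeds $1+\zeta$. Then the mean of its link count exceeds the upper bound by more than $2n^{0.6}\ge\Delta+n^{0.6}$. Hoeffding's inequality gives $\Pr[V(x)\le\Delta]\le\exp(-2n^{0.2})$, a contradiction. So all these sums are at most $1+\zeta$.

Write $y(\omega)=\sum_uy(\omega,u)$. The sets (i) with $\omega=\omega'$ give $y(\omega)\le1+\zeta$. The $2Br$ numbers $y(\omega)$ sum to $2Br$, so each is at least $1-2Br\zeta$. The other sets (i) then give
\[
y(\omega,u)-y(\omega',u)\le1+\zeta-y(\omega')\le(2Br+1)\zeta .
\]
Let $\pi_b$ be the distribution on $W_b$ proportional to $y((b,1,1),\cdot)$. Since $BrQ\zeta=o(1)$,
\begin{equation}\label{eq:agree}
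\sum_{u\in W_b}|y(\omega,u)-\pi_b(u)|=o(1)\qquad\text{for every slot $\omega$ of class $b$.}
\end{equation}
If every class has a vertex $u_b$ with $\pi_b(u_b)>2/3$, then the sets (ii) show that these vertices are independent, and we output them. It remains to rule out a class $b$ with $\max_u\pi_b(u)\le2/3$.

\emph{Step 2: many gadgets of class $b$ are mixed.} Let $z_{\ell t}=\Pr_{u\sim\pi_b}[C(u)_{\ell t}=1]$. Two independent samples from $\pi_b$ differ with probability at least $1/3$. So the expected distance between their words satisfies
\[
\sum_{\ell,t}2z_{\ell t}(1-z_{\ell t})\ge d/24 .
\]
Call gadget $(b,\ell,t)$ \emph{mixed} if $z_{\ell t}(1-z_{\ell t})\ge1/96$. The other gadgets contribute at most $d/48$ to the sum, and each term is at most $1/2$. Hence at least $d/24$ gadgets are mixed.

\emph{Step 3: a mixed gadget has too little margin.} Fix a mixed gadget and write $z=z_{\ell t}$. Let $\mu,\mu'$ be the means of its first and second counts. The sum of the two margins is
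\[
(H/4-\mu)+(\mu'-H/4)=\mu'-\mu.
\]
This is exactly the sum of $2\alpha_{h,a}\lambda_a$ over the selected items in the slots $(b,\ell,1)$ and $(b,\ell,2)$. By \eqref{eq:agree}, it equals $(2+o(1))\,c\,((1-z)\sigma_0+z\sigma_1)$. Again by \eqref{eq:agree}, both counts have variance $(1+o(1))H(7-z)/32$.

On $[0,1]$, the second derivative of $\sqrt{7-z}$ is at most $-\frac14 7^{-3/2}$. Therefore
\[
(1-z)\sqrt7+z\sqrt6\le\Big(1-\frac{z(1-z)}{392}\Big)\sqrt{7-z}\le(1-26\xi)\sqrt{7-z}.
\]
So one of the two counts has margin at most $(1-20\xi)c\sigma$, where $\sigma\ge\sqrt{H/6}$ is its standard deviation. Also $\Delta\le2\xi c\sigma$. Thus, a deviation of more than $(1-18\xi)c\sigma$ towards the bound violates it by more than $\Delta$. Since $c\to\infty$ and $c=o(\sigma)$, Fact~\ref{fact}(c) shows that this has probability at least
\[
(\eta/d)^{(1+\xi)^3(1-18\xi)^2}\ge(\eta/d)^{1-\xi}\ge\eta d^{\xi-1}.
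\]
We have found at least $d/24$ such constraints, and at least $d/48$ of them have the same direction. Fact~\ref{fact}(d) gives $\Pr[V(x)\le\Delta]\le\exp(-\eta d^\xi/48)$, a contradiction.\qed

\subsubsection{Choice of parameters}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Lemma~\ref{lem:red}, we have $\exp(-\eta d^\xi/48)\le e^{-4\eta}<1-2\eta$. For constant $\eta$, the left side tends to zero. So an algorithm with violation at most $\Delta$, and a failure probability as in the theorem, decides whether $G$ has an independent transversal: run it with a time limit, decode its output, and check the result.

Given a graph on $\nu$ vertices to be 3-colored, split its vertices into $B$ nearly equal parts. Let $W_b$ consist of the proper colorings of part $b$, with duplicates added to reach size $Q=3^{\lceil\nu/B\rceil}$. (If there are none, answer no.) Join colorings of different parts if they conflict on an edge. The resulting graph $G$ has an independent transversal exactly when the original graph is 3-colorable.

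\emph{Part 1.} Suppose an algorithm achieves violation $\eps\Ds$ in time $O(|I|^a)$. Take the constant $B=\lfloor\xi^2/(8\eps^2)\rfloor$. Let $n/(2B)$ be the least power of two that is at least $Q^{100}$. Let $r$ be the least power of two with $rs\ge\ln n$, and let $H=n/(2Br)$. For large $\nu$, $H$ is an integer and $\ln n\le d\le\max\{s,2\ln n\}$, so Lemma~\ref{lem:red} applies. Moreover,
\[
H\ge\frac n{4B}\min\Big\{1,\frac s{\ln n}\Big\}\qquad\text{and}\qquad d\ge\sqrt{s\ln n}.
\]
Hence $\Delta\ge\xi\Ds/\sqrt{8B}\ge\eps\Ds$. We thus decide 3-coloring in time $n^{O(a+1)}=2^{O((a+1)\nu/B)}$ for large $\nu$, where the constant in the exponent does not depend on $\eps$. ETH forces $a+1=\Omega(B)=\Omega(1/\eps^2)$.

\emph{Part 2.} Take $B=\nu$, $Q=3$, $s=1$, $r=d=(200\nu)^{1/\xi}$ and $H=d^C$, for a constant integer $C\ge\max\{100,1/\kappa\}$. Then $d^C\le n\le d^{C+2}$, so $n$ is polynomial in $\nu$. For large $\nu$, the lemma applies and $\Delta\ge\xi n^{1/2-1/(C+2)}\ge n^{1/2-\kappa}$.
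\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\subsubsection{Rounding and comparison}
\begin{lemma}[\bf Rounding]\label{lem:round}
Given $y\in[0,1]^m$ with $\sum_iy_i=n$, one can find in polynomial time a selection $x$ with $w^\top x\ge w^\top y$, such that $|\mu_g(x)-\mu_g(y)|\le6s$ and $|K_{gh}(x)-K_{gh}(y)|\le6s$ for all $g,h$.
\end{lemma}
\begin{proof}
View the functions $\mu_g$ and $K_{gh}$ as the rows of a matrix. Each column has $\ell_1$-norm at most $3s$. Suppose the current point has $F>0$ fractional coordinates. Then $F\ge2$, as their sum is an integer. Call a row active if its $\ell_1$-norm on these coordinates exceeds $6s$. Fewer than $F/2$ rows are active, so the active rows and the cardinality constraint give fewer than $F$ equations.

Choose a nonzero direction on the fractional coordinates that preserves these equations and does not decrease utility. Move until another coordinate becomes integral, and repeat. A row is preserved while it is active and changes by at most $6s$ afterwards.
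\end{proof}

For a nonempty set $J$ of constraints, write $Y_J=(Y_j)_{j\in J}$. For $y\in\mathbb R^J$, define
\[
F(y)=\sum_{j\in J}e^{\beta y_j},\qquad f_\beta(y)=\frac{F(y)}{1+F(y)} .
\]

\begin{lemma}[\bf Comparison]\label{lem:compare}
Let $x,\xs$ be selections and let $\beta\in(0,1]$. Suppose that $e_j(x)\le e_j(\xs)+\kappa$ for all $j\in J$, and that the covariance matrices of $Y_J(x)$ and $Y_J(\xs)$ differ by at most $\rho$ in each entry. Then for every real $a$ and every $t\ge2\beta\rho+70\beta^2n$,
\[
\E f_\beta\big(Y_J(x)-a-\kappa-t\big)\le\E f_\beta\big(Y_J(\xs)-a\big).
\]
\end{lemma}
\begin{proof}
Write $f=f_\beta$ and $h=F/(1+F)^2$. The first three derivatives of $F\mapsto F/(1+F)$ are $(1+F)^{-2}$, $-2(1+F)^{-3}$ and $6(1+F)^{-4}$. By the chain rule, for directions $u,u',u''$ of $\ell_\infty$-norm at most 1,
\[
\sum_j\partial_jf=\beta h,\qquad\sum_{j,j'}|\partial_j\partial_{j'}f|\le3\beta^2h,\qquad|\nabla^3f[u,u',u'']|\le13\beta^3h .
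\]
Also, $h(y')\le e^{\|y'-y\|_\infty}h(y)$ for all $y,y'$, since $|d\ln h/d\ln F|\le1$.

Write $Y_J(x)-\E Y_J(x)=\sum_{i=1}^nX_i$, with one independent centered vector per selected item. Define $X_i^\star$ for $\xs$ in the same way, using an independent copy of $Z$. These vectors have $\ell_\infty$-norm at most 1. Denote their covariance matrices by $C_i$ and $C_i^\star$.

For $\tau\in[0,1]$, independently let $X_i^\tau$ equal $X_i$ with probability $\tau$ and $X_i^\star$ otherwise. Put
\[
S=\E Y_J(\xs)-a-\tau t+\sum_iX_i^\tau,\qquad S_i=S-X_i^\tau,\qquad\phi(\tau)=\E f(S).
\]
Then
\[
\phi'(\tau)=-t\beta\,\E h(S)+\sum_i\E\big[f(S_i+X_i)-f(S_i+X_i^\star)\big].
\]
Expand the $i$-th summand around $S_i$, which is independent of $X_i$ and $X_i^\star$. The first-order terms have mean zero. The second-order terms give $\frac12\langle C_i-C_i^\star,\E\nabla^2f(S_i)\rangle$. The two remainders total at most $\frac{13}3e^2\beta^3\E h(S)$. Replacing $\nabla^2f(S_i)$ by $\nabla^2f(S)$ costs at most $13e\beta^3\E h(S)$. Since $\frac{13}3e^2+13e<70$, and the entries of $\sum_i(C_i-C_i^\star)$ have absolute value at most $\rho$,
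\[
\phi'(\tau)\le\beta\,\E h(S)\,\big(-t+\tfrac32\beta\rho+70\beta^2n\big)\le0 .
\]
So $\phi(1)\le\phi(0)$. The lemma follows because $f$ is increasing in each coordinate.
\end{proof}

\subsubsection{Analysis of Algorithm 1}
The parameters satisfy
\begin{equation}\label{eq:par}
\theta M=\Delta_0,\qquad\theta\Delta_0=\Lambda,\qquad n\le kM,\qquad M\ge\Delta_0\ge1000(k+s)\Lambda .
\end{equation}
In particular, $\theta\le1/k$, $\theta n\le M$ and $\theta^2n\le k\Lambda$. Also, $1\le A\le\Lambda$.

\paragraph{Run time.}
If $s\ge k$, then $M\ge n$, so $T$ is empty and there is one signature. Otherwise, $\sum_g\mu_g(x^0)=sn\le kM$, so $|T|\le k$. There are then at most $4^k$ choices for $(a_g)$, at most $(k^2+1)^{k/\Lambda}\le e^{2k}$ for $(b_{gh})$, and at most $2^{6k}$ for $(c_j)$. Step 2(a) is a linear program.

Step 2(c) estimates the probability of the union of the events $\{Y_j(x)>17D\}$. Dynamic programming over the items computes the probability of each event and samples $Z$ conditioned on it. So the union estimator of Karp, Luby and Madras~\cite{KLM} gives relative error $\gamma$, with confidence $1-\delta$, in time $\operatorname{poly}(|I|,1/\gamma,\log(1/\delta))$. We choose $\delta$ so that all estimates are accurate with probability at least $1-2^{-n}$.

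\paragraph{Correctness.}
Suppose all estimates are accurate. Then every kept selection is $(17D,(1+20\gamma)\eta)$-fair, because $(1+\gamma)(1+13\gamma)/(1-\gamma)\le1+20\gamma$. It suffices to exhibit a signature whose selection $x$ satisfies
\begin{equation}\label{eq:goal}
w^\top x\ge\OPT_\eta\qquad\text{and}\qquad\Pr[V(x)>17D]\le(1+13\gamma)\eta .
\end{equation}
Let $\xs$ be an optimal $(0,\eta)$-fair selection. Writing $g$ for the group of constraint $j$, take
\[
a_g=\Big\lfloor\frac{v_g(\xs)}M\Big\rfloor,\qquad b_{gh}=\Big\lfloor\frac{-K_{gh}(\xs)}{\Delta_0^2}\Big\rfloor,\qquad c_j=\Big\lfloor\frac{\min\{-e_j(\xs),\theta v_g(\xs)\}}{\Delta_0}\Big\rfloor .
\]
This is a signature. Indeed, $e_j(\xs)\le1$, and if $T\ne\emptyset$, then $\sum_{g\ne h}|K_{gh}(\xs)|=\sum_gv_g(\xs)\le sn\le kM$. Since $\xs\in\mathcal P$ fits it, both $x^0$ and $x^1$ have utility at least $\OPT_\eta$, and so does $x$.

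Mixing changes each $K_{gh}$ by at most $\theta n\le M$, and rounding changes it by at most $6s\le M$. So for $g,h\in T$,
\begin{equation}\label{eq:cov}
|v_g(x)-v_g(\xs)|\le3M,\qquad|K_{gh}(x)-K_{gh}(\xs)|\le3\Delta_0^2 .
\end{equation}
For a constraint $j$ of $g\in T$, we have $e_j(x)\le-(1-\theta)c_j\Delta_0+\theta+6s$ and $\theta c_j\Delta_0\le\theta^2n\le k\Lambda$. Hence
\begin{equation}\label{eq:mean}
e_j(x)\le\max\{e_j(\xs),-\theta v_g(\xs)\}+2\Delta_0 .
\end{equation}

Let $P_j(t)=\Pr[Y_j(\xs)>t]$. Applying Fact~\ref{fact}(d) to each direction gives
\begin{equation}\label{eq:sum}
\sum_jP_j(0)\le2\ln\frac1{1-\eta}\le3\eta .
\end{equation}
Call a constraint $j$ of group $g$ \emph{easy} if $g\notin T$ or $e_j(\xs)\le-\theta v_g(\xs)$. There are at most $2k$ other constraints, and they satisfy $e_j(x)\le e_j(\xs)+2\Delta_0$ by \eqref{eq:mean}. Call one of these \emph{steep} if $P_j(D)\le\gamma P_j(0)$, and \emph{flat} otherwise.

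\paragraph{Easy constraints.}
Here $N_g,\mu_g,v_g$ refer to $x$ unless stated otherwise. Since $\theta\le1$, we have $\E e^{\pm\theta(N_g-\mu_g)}\le e^{\theta^2v_g}$. Therefore
\[
\E[\cosh(\theta(N_g-\mu_g))-1]\le\theta^2v_ge^{\theta^2v_g}.
\]
As $\cosh t-1\ge e^t/4$ for $t\ge2$, Markov's inequality gives
\[
\sum_g\Pr\big[|N_g-\mu_g|\ge\theta v_g+3\Delta_0\big]\le\sum_g4\theta^2v_ge^{-3\Lambda}\le4sk\Lambda e^{-3\Lambda}\le\gamma\eta .
\]
Suppose none of these events occurs. If $g\notin T$, then $\mu_g\le(1-\theta)(U_g+1)+\theta M+6s$, so
\[
N_g\le(1+\theta)\mu_g+3\Delta_0\le U_g+6\Delta_0.
\]
Also, $\mu_g\ge L_g-1-6s$ and $L_g-1\le\mu_g(x^0)\le M$, so
\[
N_g\ge(1-\theta)\mu_g-3\Delta_0\ge L_g-5\Delta_0 .
\]
If $j$ is an easy constraint of $g\in T$, then \eqref{eq:cov} and \eqref{eq:mean} give $Y_j(x)\le e_j(x)+\theta v_g+3\Delta_0\le8\Delta_0$. Thus, some easy constraint has excess above $17D$ with probability at most $\gamma\eta$.

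\paragraph{Steep constraints.}
Apply Lemma~\ref{lem:compare} with $J=\{j\}$, $\beta=\theta$, $\kappa=2\Delta_0$, $\rho=3M$ and $a=D+\Delta_0$. By \eqref{eq:par}, we may take $t=7\Delta_0$. Since $f_\theta(0)=1/2$ and $f_\theta(-\Delta_0)\le e^{-\Lambda}$,
\[
\Pr[Y_j(x)>D+10\Delta_0]\le2\,\E f_\theta\big(Y_j(\xs)-D-\Delta_0\big)\le2\gamma P_j(0)+2e^{-\Lambda}.
\]
By \eqref{eq:sum}, the sum over steep constraints is at most $6\gamma\eta+4ke^{-\Lambda}\le10\gamma\eta$.

\paragraph{Flat constraints.}
Let $J$ be the set of flat constraints, which we may assume is nonempty, and let $\beta=2A/D\le1$. For $j\in J$, we have $P_j(D)>e^{-A}P_j(0)$. Log-concavity (Fact~\ref{fact}(b)) then gives, for all real $t\ge0$,
\[
P_j(-t)\le P_j(0)e^{\lceil t\rceil A/D}\le2P_j(0)e^{\beta t/2}.
\]
It follows that
\[
\E\min\{1,e^{\beta Y_j(\xs)}\}=\int_0^\infty\beta e^{-\beta t}P_j(-t)\,dt\le4P_j(0).
\]
Bound $f_\beta$ by $1$ when $V(\xs)>0$, and by $F$ otherwise. Using $e^{-\beta D}=\gamma^2$ and \eqref{eq:sum}, we obtain
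\[
\E f_\beta\big(Y_J(\xs)-D\big)\le(1+12\gamma^2)\eta .
\]
Apply Lemma~\ref{lem:compare} with $\kappa=2\Delta_0$, $\rho=3\Delta_0^2$ and $a=D$. We may take $t=13D$, because $2\beta\rho=12A\Delta_0^2/D\le12D$ and $70\beta^2n\le280k\le D$. So
\[
\E f_\beta(Y_J(x)-16D)\le(1+12\gamma^2)\eta.
\]
If some flat constraint has excess above $17D$, then $f_\beta(Y_J(x)-16D)\ge1/(1+\gamma^2)$. This event therefore has probability at most $(1+\gamma^2)(1+12\gamma^2)\eta\le(1+2\gamma)\eta$.

Adding the three bounds proves \eqref{eq:goal}, and hence Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Corollary~\ref{cor}}
For parts 1 and 2, take $\gamma=1/20$ and $k=\lceil C\ln n\rceil$ for a constant $C\ge1$. For large $n$, the hypothesis of Theorem~\ref{thm:upper} holds and $\Lambda\le2\ln(s\ln n/\eta)$. The running time is $n^{O(C)}\operatorname{poly}(|I|)$. The violation is $O(\Ds)$, and it is $O(\Ds/\sqrt C)$ when $s\le\ln n$. Choose $C=1$ for part 1 and $C=\Theta(1/\eps^2)$ for part 2.

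For part 3, take $k=\lceil\ln n\rceil$ and $\gamma=1/(20k)$. The output $x$ is $(\Delta,(1+1/k)\eta)$-fair with $\Delta=O(\Ds\sqrt{\ln\ln n})$. Let $t=\sqrt{n/k}\le\Ds$. We show that $x$ is also $(\Delta+t+2,\eta)$-fair, by the standard argument that derives concentration from a Poincar\'e inequality.

Suppose not. Then the event $\mathcal E=\{\Delta<V(x)\le\Delta+t+2\}$ has probability less than $\eta/k$. Let $\psi$ be $(V(x)-\Delta-1)/t$ truncated to $[0,1]$. On the one hand,
\[
\operatorname{Var}\psi\ge\Pr[\psi=0]\Pr[\psi=1]>\eta/2.
\]
On the other hand, resampling one selected item changes $V(x)$ by at most 1. So it changes $\psi$ by at most $1/t$, and only on $\mathcal E$. The Efron--Stein inequality gives $\operatorname{Var}\psi\le\frac n{2t^2}\Pr[\mathcal E]<\eta/2$, a contradiction.\qed

\section{Limitations and future work}
Our bounds match when the failure probability may grow by a constant factor, which can be arbitrarily close to 1. If it must remain exactly $\eta$, they differ by a factor of order $\sqrt{\ln\ln n}$.

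The hard instances use a growing number of groups, unequal quotas, and both lower and upper bounds. We do not determine the limit for special constraints such as equal representation. The results are asymptotic, the constants are large, and we have not evaluated the algorithm empirically. As in~\cite{MC}, we assume that the probabilities are correct and that attributes are independent.

\section{Conclusion}
Noise in protected attributes has a computational cost that remains even when a reliably fair selection exists. With one attribute, that cost is an additive violation of $n^{1/2-o(1)}$ unless $\mathrm P=\mathrm{NP}$. Under randomized ETH, for admissible $s$ and $\eta$ and output failure probability $2\eta$, its exact order in polynomial time is given by \eqref{eq:star}.

\begin{thebibliography}{99}\small
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 1981.
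\bibitem{CNN} M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. \emph{SODA}, 2011.
\bibitem{Ch} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics}, 2013.
\bibitem{DDKT} C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. \emph{STOC}, 2016.
\bibitem{De} A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. \emph{SODA}, 2018.
\bibitem{GZ} Z. Gao and W. Zhang. Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221, 2026.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 2001.
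\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 1983.
\bibitem{JS} K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Annals of Mathematical Statistics}, 1968.
\bibitem{KLM} R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 1989.
\bibitem{KL} Karthik C. S. and I. Livni Navon. On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. \emph{SOSA}, 2021.
\bibitem{LD} J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. \emph{FOCS}, 2011.
\bibitem{MC} A. Mehrotra and L. E. Celis. Mitigating bias in set selection with noisy protected attributes. \emph{FAccT}, 2021. arXiv:2011.04219.
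\bibitem{MV} A. Mehrotra and N. K. Vishnoi. Fair ranking with noisy protected attributes. \emph{NeurIPS}, 2022. arXiv:2211.17067.
\bibitem{St} W. F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.
\end{thebibliography}
\end{document}
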